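# Exact Sparsity Floors for LaPrune at Every Tail Index and in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A LaPrune mask is a soft top-$k$ mask with prescribed mean $a$ and second moment $a\beta$. Antczak, Wojciechowicz, Struski and Tabor proved that at most a fraction $a(1+(1-\beta)/\varepsilon)$ of its entries reach a level $\varepsilon\le\beta$. We determine the optimal bound for every class in a nested family of score distributions, indexed by tail weight. Their theorem is the limit of infinite index, and for $\varepsilon<\beta$ every finite index gives a strictly smaller factor. For log-concave scores and $\varepsilon\le10^{-3}$, the fraction is at most $a\,\varepsilon^{-4(1-\beta)/3}$. At hardness $0.9$ and $\varepsilon=10^{-3}$, this lowers the factor multiplying a small budget from about $100$ to $2.52$. We find the optimal exponent, show that Gaussian scores attain it, and prove a dimension-free bound for sampled scores. With no assumption on the scores, we also determine the exact floor in each finite dimension.

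## 1 Introduction

A sparse model saves work only on the components that it can skip. A soft top-$k$ mask gives every component a positive weight, so its total mass says little about how many components matter. The relevant quantity is the number of *active* entries, those that reach a small threshold $\varepsilon$.

LaPrune [1] fixes the mean of the mask at $a=k/n$ and its second moment at $a\beta$. Here $\beta=a+(1-a)\gamma$, and $\gamma$ is a hardness parameter. The main guarantee of [1], its Theorem 2, states that for $0<\varepsilon\le\beta$ the fraction of entries below $\varepsilon$ is at least

$$
H_\star(\varepsilon)=\max\{0,\,1-aK_\infty\},\qquad K_\infty:=1+\frac{1-\beta}{\varepsilon}. \tag{1}
$$

We have rearranged the formula to display the *inflation factor* $K_\infty$, which bounds the ratio of the active fraction to the budget.

This floor often vanishes at practical settings. For $a=0.1$ and $\varepsilon=10^{-3}$ it is zero for all $\gamma\le0.99$. It is nevertheless tight among all profiles with the two given moments, so a stronger theorem must use something that those moments omit. We use two such facts: the mask is a fixed sigmoid of the shifted and rescaled scores, and an actual mask has finitely many entries.

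Our contributions are:

- the exact floor for every tail index $\xi\in\mathbb R$, every budget and hardness, and every $\varepsilon\le\beta$, with (1) as the limit $\xi\to\infty$;
- the growth of the optimal inflation factor as $\varepsilon\to0$, which is of order $1/\varepsilon$ for $\xi>0$, $\varepsilon^{-\theta}$ with an explicit $\theta<1$ for $\xi=0$, and polylogarithmic for $\xi<0$;
- versions of these floors for finite score vectors, including a high-probability bound that does not depend on $n$;
- the exact floor for arbitrary scores in dimension $n$, which strengthens (1) without a further hypothesis.

## 2 Related Work

**Differentiable Top-$k$.** LapSum [2] enforces an exact budget by shifting a Laplace CDF, and LaPrune [1] adds the second-moment constraint. Besides (1), the paper [1] gives a first-order law for the nonsaturated fraction as $\gamma\to1$. That law concerns one fixed score density and gives no bound at a fixed hardness. Fast LapSum [3] later accelerated the computation of the barrier. We know of no earlier improvement of (1).

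**Moment Bounds Under Shape Constraints.** Barlow and Marshall [4] obtained sharp tail bounds for laws with monotone hazard rate by counting crossings with piecewise exponential laws. Their work is the closest precedent for our method. Our classes come from van Zwet's convex transform order [5], under which Rychlik [6] develops sharp mean–variance bounds. Recently, Pinelis [7] and Grechuk and Zabarankin [8] gave sharp Chebyshev inequalities under log-concavity, given the mean and variance. In our problem the shape constraint applies to the score, while the prescribed moments are those of a bounded nonlinear transform with unknown location and scale.

Our comparison lemma is a quantitative form of the cut criterion of Karlin and Novikoff [9]. The finite-dimensional result uses the known majorization-maximal vector under box constraints [10]. We prove both in the form needed.

**Background: LaPrune Masks.** Let $\sigma(z)=\frac12e^z$ for $z\le0$ and $\sigma(z)=1-\frac12e^{-z}$ for $z>0$. Fix $a,\gamma\in(0,1)$, so that $a<\beta<1$. A *LaPrune mask* of a real random score $X$ is a variable

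$$
Y=\sigma\Big(\frac{X-b}{t}\Big),\qquad t>0,\qquad \mathbb EY=a,\qquad \mathbb EY^2=a\beta .
$$

For a vector $r\in\mathbb R^n$, take $X$ to be a uniformly chosen entry. The mask is then a vector $p$ with $\sum_ip_i=k$ and $\sum_ip_i^2=\beta k$. By [1, Theorem 1], it is unique when it exists, and it exists when the scores are distinct.

## 3 Tail Classes and Their Inflation Factors

**Tail Index as a Measure of Score Shape.** For $\xi\in\mathbb R$ and $u>0$, put

$$
w_\xi(u)=\frac{u^{-\xi}-1}{\xi},\qquad w_0(u)=-\ln u .
$$

Throughout, $U$ is uniform on $(0,1)$, so $w_\xi(U)$ has the generalized Pareto law of index $\xi$. We write $X\in\mathcal C_\xi$ if $X$ is distributed as $\psi(w_\xi(U))$ for a nondecreasing concave function $\psi$.

The classes are invariant under shifts and positive rescalings. They increase with $\xi$: for $\xi<\eta$ we have $dw_\xi/dw_\eta=u^{\eta-\xi}$, so $w_\xi$ is an increasing concave function of $w_\eta$.

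Suppose $X$ has survival function $S$ and a positive $C^1$ density $\rho$ on an interval. Then $X\in\mathcal C_\xi$ exactly when $w_\xi\circ S$ is convex, that is, when $(S/\rho)'\le\xi$. Hence Student laws, log-normal laws and finite Gaussian mixtures all have a finite index. The class $\mathcal C_0$ consists of the laws with log-concave survival function. It contains every log-concave density, including the Gaussian and Laplace models used in [1].

**Slope Determined by the Hardness.** Fix $\xi$ and $\varepsilon\in(0,1)$, and let $z_\varepsilon=\sigma^{-1}(\varepsilon)$. For $s\ge0$, define

$$
q_s(u)=\sigma\big(z_\varepsilon+s\,w_\xi(u)\big),\qquad m_j(s)=\int_0^1q_s(u)^j\,du,\qquad R(s)=\frac{m_2(s)}{m_1(s)} .
$$

The profile $q_s$ is a mask of generalized Pareto scores whose lowest value is $\varepsilon$.

**Theorem 1 (Inflation Factor).** *Let $0<\varepsilon\le\beta<1$. There is a unique $s_\star\ge0$ with $R(s_\star)=\beta$. The number*

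$$
K_\xi=K_\xi(\varepsilon,\beta):=\frac1{m_1(s_\star)}
$$

*is continuous and strictly decreasing in $\beta$. If $\varepsilon<\beta$, it is strictly increasing in $\xi$ and tends to $K_\infty$ as $\xi\to\infty$.*

The proof is in Supplementary Section A. Computing $K_\xi$ requires solving one monotone scalar equation.

## 4 Theoretical Analysis of the Sparsity Floor

We first identify the floor for each class and estimate its size. We then turn to finite score vectors, with and without a score model.

**Exact Floor at Every Tail Index.** The following is our main result.

**Theorem 2 (Exact Sparsity Floor).** *Let $\xi\in\mathbb R$, $a,\gamma\in(0,1)$ and $0<\varepsilon\le\beta$. Every LaPrune mask $Y$ of a score $X\in\mathcal C_\xi$ satisfies*

$$
\Pr(Y<\varepsilon)\ \ge\ H_\xi(\varepsilon):=\max\{0,\,1-aK_\xi(\varepsilon,\beta)\}.
$$

*For every choice of the parameters, $H_\xi(\varepsilon)$ is the infimum of $\Pr(Y<\varepsilon)$ over $\mathcal C_\xi$.*

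Section B contains the proof and the extremizing construction. By Theorem 1, $H_\xi$ decreases to $H_\star$ as $\xi\to\infty$, and $H_\xi>H_\star$ whenever $\varepsilon<\beta$ and $H_\xi>0$.

The lower bound uses concavity of $\psi$ only on the top fraction $aK_\xi$ of the scores. The remaining scores may have any shape.

**Size of the Improvement.** For $\varepsilon\le\frac12$, write $L=\ln\frac1{2\varepsilon}$. Let $\theta\in(0,1)$ solve $3\theta/(4-\theta^2)=1-\beta$, that is,

$$
\theta=\frac{8(1-\beta)}{3+\sqrt{9+16(1-\beta)^2}} .
$$

**Theorem 3 (Rates).**

*(a) For fixed $\beta$ and $\xi$, as $\varepsilon\to0$,*

$$
K_\xi=\begin{cases}
(1+o(1))\,(1-\beta)/\varepsilon, & \xi>0,\\[2pt]
(1+o(1))\,(1-\theta^2)(2\varepsilon)^{-\theta}, & \xi=0,\\[2pt]
\Theta\big(L^{1/|\xi|}\big), & \xi<0 .
\end{cases}
$$

*(b) If $\varepsilon\le\min\{\beta,10^{-3}\}$, then $K_0\le\varepsilon^{-4(1-\beta)/3}$. The constant $4/3$ cannot be lowered.*

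*(c) For fixed $\varepsilon\le\frac12$ and every $\xi\in\mathbb R$,*

$$
\lim_{\beta\to1}\frac{K_\xi-1}{1-\beta}=\frac{L+\varepsilon}{\frac34-\varepsilon+\frac12\varepsilon^2}.
$$

The proof is in Section C. By (a), $\mathcal C_0$ is the largest class in the family for which the power of $\varepsilon$ improves at fixed $\beta$. By (c), heavy tails also gain near the binary limit, where the coefficient $1/\varepsilon$ in (1) becomes logarithmic. At $\varepsilon=10^{-3}$ it falls from $1000$ to about $8.3$.

Gaussian scores at small budgets attain both the exponent and the leading constant for $\xi=0$.

**Proposition 4 (Gaussian Scores).** *Fix $\beta\in(0,1)$ and $\varepsilon\le\frac12$. For Gaussian $X$,*

$$
\lim_{a\to0}\frac{\Pr(Y\ge\varepsilon)}{a}=(1-\theta^2)(2\varepsilon)^{-\theta}.
$$

The proof is in Section D.

**Saturation at a Fixed Hardness.** Let $\varepsilon\le10^{-3}$ and $X\in\mathcal C_0$. Theorems 2 and 3(b) give

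$$
\Pr(Y\ge\varepsilon)\le a\,\varepsilon^{-\frac43(1-a)(1-\gamma)} . \tag{2}
$$

For $\beta<\varepsilon$ the same bound follows from Markov's inequality, so (2) holds for all $a$ and $\gamma$.

If $X$ has a log-concave density, then so does $-X$. Moreover, $1-Y$ is a mask of $-X$ with budget $1-a$ and the same hardness. Applying (2) to both masks yields

$$
\Pr(\varepsilon\le Y\le1-\varepsilon)\le a\,\varepsilon^{-\frac43(1-a)(1-\gamma)}+(1-a)\,\varepsilon^{-\frac43a(1-\gamma)}-1 . \tag{3}
$$

To first order in $1-\gamma$, the right side is $\frac83\ln(1/\varepsilon)\,a(1-a)(1-\gamma)$. The near-binary law of [1] is the same expression with $\ln\frac1{2\varepsilon}$ in place of $\ln\frac1\varepsilon$. Inequality (3) holds at every hardness and uniformly over log-concave densities.

**Finite Score Vectors.** An empirical distribution is generally not in $\mathcal C_\xi$. The floor transfers to it in two ways.

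**Theorem 5 (Finite-Sample Floors).** *Let $X\in\mathcal C_\xi$ and $0<\delta<1$. Let $N$ be the number of active entries in the LaPrune mask of $r\in\mathbb R^n$, with $N=0$ if no mask exists.*

*(a) If the $r_i$ are independent copies of $X$ and $\beta_\delta:=\beta\frac{1-\delta}{1+\delta}\ge\varepsilon$, then*

$$
\Pr\Big(N>\big\lceil(1+\delta)\,k\,K_\xi(\varepsilon,\beta_\delta)\big\rceil\Big)\le2e^{-\delta^2\beta k/2}.
$$

*(b) If $r$ is any vector whose empirical CDF is uniformly within $\delta$ of the CDF of $X$, and $\tilde\beta:=\frac{a\beta-\delta}{a+\delta}\ge\varepsilon$, then*

$$
N/n\le\delta+(a+\delta)K_\xi(\varepsilon,\tilde\beta).
$$

The proof is in Section E. For given $k$ and $\beta$, the bound in (a) does not involve $n$. Part (b) needs no independence.

**Worst Case in Each Dimension.** We now drop every assumption on the scores. Write $\omega(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part, and set

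$$
\Gamma(d)=\varepsilon d+(1-\varepsilon)^2\,\omega\Big(\frac d{1-\varepsilon}\Big).
$$

**Theorem 6 (Exact Distribution-Free Floor).** *Let $1\le k<n$ be integers, $\gamma\in(0,1)$ and $0<\varepsilon\le\beta$. Let $d_\star$ be the largest $d\in\{0,\dots,n-k\}$ with $\Gamma(d)\le(1-\beta)k$. Among all $p\in[0,1]^n$ with $\sum_ip_i=k$ and $\sum_ip_i^2=\beta k$, the minimum number of entries below $\varepsilon$ is exactly*

$$
n-k-d_\star .
$$

*If $\Gamma(d_\star)<(1-\beta)k$, the minimum is attained by the LaPrune mask of a score vector.*

The proof is in Section F. Discarding the second term of $\Gamma$ recovers (1). When $\varepsilon(d+1)\le1$ we have $\Gamma(d)=\varepsilon d\,(2-\varepsilon(d+1))$, so the discarded term can be almost as large as the first.

## 5 Numerical Evaluation

The numbers in this section are evaluations of the formulas above at $\varepsilon=10^{-3}$. Table 1 uses three budget fractions that occur in the experiments of [1].

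*Table 1: Guaranteed fraction of entries below $10^{-3}$, rounded down.*

| $a$ | $\gamma$ | Floor (1) | Floor from (2), $X\in\mathcal C_0$ | Hard top-$k$ |
|---|---|---|---|---|
| $1/10$ | $0.9$ | $0$ | $0.770$ | $0.900$ |
| $1/10$ | $0.99$ | $0$ | $0.891$ | $0.900$ |
| $1/16$ | $0.9$ | $0$ | $0.851$ | $0.937$ |
| $1/128$ | $0.9$ | $0.217$ | $0.980$ | $0.992$ |

For $2\times10^5$ independent Gaussian scores with $a=0.1$ and $\gamma=0.9$, apply Theorem 5(a) with $\delta=0.03$. With probability above $0.999$, at least $61\%$ of the entries are below $\varepsilon$.

For arbitrary scores with $n=256$, $k=2$ and $\gamma=0.9$, the floor (1) guarantees $56$ entries below $\varepsilon$. Theorem 6 gives $d_\star=104$, so the exact answer is $150$.

## 6 Conclusion

The two-moment floor for LaPrune is the heavy-tailed limit of a family of exact floors. For log-concave scores its factor $1/\varepsilon$ can be replaced by $\varepsilon^{-\theta}$, with $\theta$ tending to zero as the mask hardens. For arbitrary scores, integrality gives a separate improvement, which we have determined exactly.

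The proofs of Theorems 1, 2, 5 and 6 use only that $\sigma$ is a continuous increasing bijection from $\mathbb R$ onto $(0,1)$. They therefore also cover logistic and probit masks. Such an extension to other mask families was proposed in [1].

**Limitations.** The improved rates require information about the upper tail, as they must by the tightness of (1). Scores that split into well-separated clusters during training can have a large index, and then the gain may be small. Theorem 5(a) is informative only for large $k$.

## Supplementary Materials

### A. Comparison Lemma and Monotonicity of the Inflation Factor

For all $u,c>0$,

$$
w_\xi(u)=w_\xi(c)+c^{-\xi}\,w_\xi(u/c). \tag{4}
$$

Thus a function is concave in $w_\xi(u)$ if and only if it is concave in $w_\xi(u/c)$.

We also use an elementary inequality. If a number $f$ lies between numbers $g$ and $y$, then

$$
f^2-g^2+(f-g)^2=2f(f-g)\le2y(f-g). \tag{5}
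$$

**Lemma 7.** *Let $c\in(0,1]$ and let $f:(0,1)\to(0,1)$ be nonincreasing. Suppose that on $(0,c)$ we have $f\ge\varepsilon$ and $\sigma^{-1}(f)$ is a concave function of $w_\xi$. For $s\ge0$, let $g(u)=q_s(u/c)$ if $u<c$ and $g(u)=0$ otherwise. If a finite measure $\nu$ on $(0,1)$ satisfies $\int f\,d\nu\le\int g\,d\nu$, then*

$$
\int f^2\,d\nu+\int(f-g)^2\,d\nu\le\int g^2\,d\nu .
$$

*Proof.* For $u<c$, put $v=w_\xi(u/c)$. By (4), $\sigma^{-1}(f(u))=z_\varepsilon+h(v)$, where $h$ is concave and nonnegative on an interval with left endpoint $0$. Hence $h(v)/v$ is nonincreasing in $v$, and so nondecreasing in $u$.

On $(0,c)$, the inequality $f\ge g$ is equivalent to $h(v)/v\ge s$. On $[c,1)$ it always holds. Therefore $B=\{f\ge g\}$ is an upper interval of $(0,1)$, possibly empty.

Let $y=\sup_Bf$, with $y=0$ if $B$ is empty. On $B$ we have $g\le f\le y$. Off $B$, monotonicity of $f$ gives $y\le f<g$. So (5) holds everywhere. Integrate it and use $y\ge0$. $\square$

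Under Lebesgue measure, the function $g$ of the lemma has $\int g^j=c\,m_j(s)$.

*Proof of Theorem 1.* The functions $m_1,m_2$ are continuous, and $m_1$ increases strictly from $\varepsilon$ to $1$. Also $R(0)=\varepsilon$ and $R(s)\to1$ as $s\to\infty$.

Let $s<s'$ and $c=m_1(s)/m_1(s')<1$. Apply Lemma 7 with $f=q_s$, slope $s'$ and Lebesgue measure. The first moments agree, and $f>0=g$ on $(c,1)$. Thus $m_2(s)<c\,m_2(s')$, which says that $R(s)<R(s')$. This proves existence and uniqueness of $s_\star$, and the claims about $\beta$.

Now let $\varepsilon<\beta$ and $\xi<\eta$, with corresponding slopes $s_\xi,s_\eta>0$. Suppose that $c:=K_\eta/K_\xi\le1$. Apply Lemma 7 at index $\eta$, with slope $s_\eta$ and $f=\sigma(z_\varepsilon+s_\xi w_\xi)$. Both $f$ and $g$ have moments $1/K_\xi$ and $\beta/K_\xi$, so $f=g$ almost everywhere. This forces $c=1$ and $s_\xi w_\xi=s_\eta w_\eta$, which is impossible. Hence $K_\xi<K_\eta$.

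For the limit, let $q=q_{s_\star}(U)$. Take expectations in $q(1-q)=\varepsilon(1-q)+(q-\varepsilon)(1-q)$ and divide by $m_1(s_\star)$ to get

$$
1-\beta=\varepsilon(K_\xi-1)+K_\xi\,\mathbb E[(q-\varepsilon)(1-q)]. \tag{6}
$$

In particular, $K_\xi\le K_\infty$.

Conversely, fix $\mu\in(1/K_\infty,1)$. Since $1/K_\infty\ge\varepsilon$, there is $v\in(0,1)$ with $v+(1-v)\varepsilon=\mu$. Take $s=1/w_\xi(v)$ and let $\xi\to\infty$. Then $q_s(u)\to1$ for $u<v$ and $q_s(u)\to\varepsilon$ for $u>v$. Consequently,

$$
m_1(s)\to\mu,\qquad R(s)\to1-\varepsilon(1/\mu-1)>\beta .
$$

So $s_\star<s$ for large $\xi$, and $\liminf K_\xi\ge1/\mu$. Let $\mu\downarrow1/K_\infty$. $\square$

### B. Proof of the Exact Sparsity Floor

**Lower Bound.** The mask is distributed as $f(U)$, where

$$
f(u)=\sigma\Big(\frac{\psi(w_\xi(u))-b}{t}\Big) \tag{7}
$$

is nonincreasing. Let $c=aK_\xi$, and suppose that $\Pr(Y\ge\varepsilon)>c$. Then $c<1$ and $f\ge\varepsilon$ on $(0,c)$.

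In Lemma 7 take $s=s_\star$ and Lebesgue measure. We have $\int g=c\,m_1(s_\star)=a$ and $\int g^2=a\beta$, so the lemma gives $f=g$ almost everywhere. But $f>0=g$ on $(c,1)$. This contradiction proves that $\Pr(Y\ge\varepsilon)\le aK_\xi$. The argument also applies when $\beta=a$.

**Tightness.** Since $K_\xi>1$, we can fix any $c$ with $a<c<\min\{1,aK_\xi\}$. It suffices to construct a score in $\mathcal C_\xi$ whose mask has $\Pr(Y\ge\varepsilon)\ge c$.

As $m_1(s_\star)<a/c<1$, there is $s_1>s_\star$ with $c\,m_1(s_1)=a$. Then $c\,m_2(s_1)>a\beta$. Choose $s_0>0$ slightly below $s_1$, so that

$$
c\,m_1(s_0)<a,\qquad c\,m_2(s_0)>a\beta .
$$

For $0\le s\le M$, define

$$
f_{s,M}(u)=\sigma\Big(z+\min\{s\,w_\xi(u/c),\ M\,w_\xi(u/c)\}\Big),
$$

where $z=z(s,M)$ is the unique number with $\int_0^1f_{s,M}=a$. The slope is $s$ on $(0,c)$ and $M$ on $(c,1)$, where $w_\xi(u/c)<0$. The integral is jointly continuous in $(z,s,M)$ and strictly increasing in $z$. Hence $z(s,M)$ and $\int f_{s,M}^2$ are continuous.

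With $z_\varepsilon$ in place of $z$, the integral over $(c,1)$ tends to zero as $M\to\infty$. So for some $M_0\ge s_0$ we have $z(s,M_0)>z_\varepsilon$ for all $s\in[0,s_0]$.

Move $(s,M)$ along the two segments

$$
(s_0,M_0)\longrightarrow(0,M_0)\longrightarrow(0,0).
$$

The second moment starts at a value at least $c\,m_2(s_0)>a\beta$ and ends at $a^2<a\beta$. Choose a point where it equals $a\beta$, and let $f$ be the profile there.

If the point is on the first segment, then $\sigma(z)>\varepsilon$. If it is on the second, then $f\le\sigma(z)$, so $a\beta\le a\,\sigma(z)$ and $\sigma(z)\ge\beta\ge\varepsilon$. In both cases $f\ge\varepsilon$ on $(0,c)$.

By (4), the score $X=\sigma^{-1}(f(U))$ lies in $\mathcal C_\xi$. It has the LaPrune mask $f(U)$, with $b=0$ and $t=1$. $\square$

### C. Proof of the Rates

Throughout, $\varepsilon\le\frac12$, so $z_\varepsilon=-L$.

**Closed Forms at Index Zero.** For $0<\lambda<1$, let $A_j(\lambda)=\int_{\mathbb R}\sigma(z)^j\lambda e^{-\lambda z}\,dz$. Integrating over the two half-lines gives

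$$
A_1=\frac1{1-\lambda^2},\qquad A_2=\frac{4+\lambda}{(1+\lambda)(4-\lambda^2)},\qquad \frac{A_2}{A_1}=1-\frac{3\lambda}{4-\lambda^2}. \tag{8}
$$

The same coefficients appear in the Laplace-score moments computed in [1].

Take $\xi=0$ and $s=1/\lambda$. The variable $s\,w_0(U)-L$ has density $(2\varepsilon)^\lambda\lambda e^{-\lambda z}$ on $z>-L$. Removing the range $z<-L$ from $A_j$ gives

$$
m_1=(2\varepsilon)^\lambda A_1-\frac{\lambda\varepsilon}{1-\lambda},\qquad m_2=(2\varepsilon)^\lambda A_2-\frac{\lambda\varepsilon^2}{2-\lambda}. \tag{9}
$$

Put $x=\varepsilon/m_1$ and $v=(1-\lambda)L$. Rearranging (9) yields

$$
1-R=\frac{\lambda\,\big[3-(4+\lambda)x+(2+\lambda)\varepsilon x\big]}{4-\lambda^2}, \tag{10}
$$

$$
\frac1x=1+\frac{e^v}{1+\lambda}+\frac{e^v-1}{1-\lambda}\ \ge\ (L+1)\,e^{v/2}. \tag{11}
$$

The inequality uses $1+e^v/2\ge e^{v/2}$ and $e^v-1\ge ve^{v/2}$. By continuity, (10) and the bound on $x$ also hold at $\lambda=1$.

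**Part (a), $\xi=0$.** For fixed $\lambda<1$, (10) and (11) give $1-R\to3\lambda/(4-\lambda^2)$ as $\varepsilon\to0$. This limit has derivative at least $3/4$ on $(0,1)$. Since $R$ is monotone, $\lambda_\star:=1/s_\star\to\theta$.

By (11), the value of $x$ at $\lambda_\star$ is then exponentially small in $L$. Equation (10) gives $\lambda_\star-\theta=O(x)=o(1/L)$. Substituting in (9) yields $m_1(s_\star)\sim(2\varepsilon)^\theta/(1-\theta^2)$.

**Part (a), $\xi>0$.** It suffices to show that the last term of (6) tends to zero. Write $q=\sigma(V-L)$, where $V=s_\star w_\xi(U)$. The survival function of $V$ is $S(v)=(1+\xi v/s_\star)^{-1/\xi}$, and its density is $S(v)/(s_\star+\xi v)$. Integration by parts gives

$$
m_1(s_\star)=\varepsilon+\int_0^\infty\sigma'(v-L)S(v)\,dv .
$$

Fix $T>0$. Since $\sigma(1-\sigma)\le\sigma'$, the event $V>T$ contributes at most $1/(\xi T)$ to the last term of (6). Since $q\le\varepsilon e^V$, the event $V\le T$ contributes at most

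$$
\varepsilon K_\xi\cdot\mathbb E\big[e^{\min\{V,T\}}-1\big].
$$

Both factors are bounded, because $\varepsilon K_\xi\le1$.

Every sequence $\varepsilon\to0$ has a subsequence on which either $s_\star\to0$ or $s_\star\ge s_0$ for some $s_0>0$. In the first case the expectation tends to zero. In the second,

$$
m_1(s_\star)\ge\tfrac12S(L)\ge\tfrac12(1+\xi L/s_0)^{-1/\xi},
$$

so $\varepsilon K_\xi\to0$. The last term of (6) therefore has upper limit at most $1/(\xi T)$. Let $T\to\infty$.

**Part (a), $\xi<0$.** Put $\alpha=-1/\xi$ and write $s=(L+y)/\alpha$. Then $q_s(u)=\sigma\big(y-(L+y)u^{1/\alpha}\big)$. For fixed $y$, a change of variables gives

$$
L^\alpha m_j(s)\longrightarrow J_j(y):=\alpha\int_0^\infty\sigma(y-v)^j\,v^{\alpha-1}\,dv\in(0,\infty).
$$

We have $J_2/J_1\le\sigma(y)\to0$ as $y\to-\infty$. As $y\to\infty$, dominated convergence after rescaling $v$ by $y$ gives $J_j(y)/y^\alpha\to1$, so $J_2/J_1\to1$.

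Choose $y_-<y_+$ at which $J_2/J_1$ is below and above $\beta$, respectively. For small $\varepsilon$, $s_\star$ lies between the two corresponding slopes. Monotonicity of $m_1$ gives $m_1(s_\star)=\Theta(L^{-\alpha})$.

**Part (b).** If $\beta\le\frac14$, use $K_0\le1/\varepsilon$. Assume that $\beta>\frac14$, and note that $L\ge6$. At $\lambda=1$, (10) and (11) give $R\le\frac53x\le\frac5{21}<\beta$. Hence $\lambda:=1/s_\star<1$.

By convexity of the exponential,

$$
e^{-3(1-\lambda)}\le\lambda+e^{-3}\le\lambda^2+\tfrac14+\tfrac1{20}.
$$

Together with (11), this gives

$$
(4+\lambda)x\le\frac{5\lambda^2+3/2}{L+1}\le\frac34\lambda^2+\frac3{2(L+1)} .
$$

Substituting in (10) and using $4-\lambda^2\ge3$, we obtain

$$
1-\beta\ge\lambda\Big(\frac34-\frac1{2(L+1)}\Big)=\frac{3\lambda}4\cdot\frac{L+1/3}{L+1}.
$$

Let $\Lambda$ have CDF $\sigma$. Then $m_1(s_\star)=\mathbb E\,e^{-\lambda(\Lambda+L)_+}$ and $\mathbb E(\Lambda+L)_+=L+\varepsilon$. By Jensen's inequality,

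$$
\ln K_0\le\lambda(L+\varepsilon)\le\frac43(1-\beta)\frac{(L+\varepsilon)(L+1)}{L+1/3}\le\frac43(1-\beta)\Big(L+\varepsilon+\frac23\Big).
$$

Since $\varepsilon+\frac23<\ln2$, the last bracket is at most $\ln(1/\varepsilon)$. The constant is optimal by part (a), because $\theta/(1-\beta)\to\frac43$ as $\beta\to1$.

**Part (c).** As $\beta\to1$, we have $s_\star\to\infty$. The density of $w_\xi(U)$ tends to $1$ at its left endpoint $0$, and $1-\sigma$ decays exponentially. Hence, as $s\to\infty$,

$$
s(1-m_1)\to\int_{-L}^\infty(1-\sigma)=L+\varepsilon,\qquad s(m_1-m_2)\to\int_{-L}^\infty\sigma(1-\sigma)=\frac34-\varepsilon+\frac{\varepsilon^2}2 .
$$

At $s_\star$, the ratio $(1-m_1)/(m_1-m_2)$ equals $(K_\xi-1)/(1-\beta)$. $\square$

### D. Proof of the Gaussian Limit

We may take $X$ standard. Let $x_a$ be its $(1-a)$-quantile, and put $V=x_a(X-x_a)$. By the Gaussian tail asymptotic, the density of $V$ divided by $a$ equals

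$$
C_a\,e^{-v-v^2/(2x_a^2)},\qquad C_a\to1\quad\text{as }a\to0 .
$$

Write a candidate mask as $\sigma((V-\kappa)/\lambda)$. Dominated convergence gives

$$
a^{-1}\,\mathbb E\Big[\sigma\Big(\frac{V-\kappa}\lambda\Big)^j\Big]\to e^{-\kappa}A_j(\lambda),\qquad j=1,2,
$$

locally uniformly in $(\kappa,\lambda)\in\mathbb R\times(0,1)$. So the value of $\kappa$ that meets the budget tends to $\ln A_1(\lambda)$, locally uniformly in $\lambda$. The resulting second moment, divided by $a$, tends to $A_2(\lambda)/A_1(\lambda)$.

At a fixed budget, the second moment is continuous and strictly decreasing in $\lambda>0$. Indeed, two masks of different temperatures cross once, and (5) applies with $f$ the flatter mask and $y$ the value at the crossing.

By (8), the LaPrune mask therefore exists for small $a$, with $\lambda\to\theta$ and $\kappa\to\ln A_1(\theta)$. It is active exactly when $V\ge\kappa-\lambda L$. Thus

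$$
a^{-1}\Pr(Y\ge\varepsilon)\to\frac{e^{\theta L}}{A_1(\theta)}=(1-\theta^2)(2\varepsilon)^{-\theta}. \qquad\square
$$

### E. Proof of the Finite-Sample Floors

**Part (a).** Let $\ell=\lceil(1+\delta)kK_\xi(\varepsilon,\beta_\delta)\rceil$. We may assume that $\ell<n$ and $\ell\varepsilon\le k$, since otherwise $N>\ell$ is impossible. Then

$$
\varepsilon\le\frac{(1+\delta)k}{\ell}\le\frac1{K_\xi(\varepsilon,\beta_\delta)} .
$$

Because $m_1$ and $R$ are continuous and increasing, there is a deterministic $s\ge0$ with

$$
\ell\,m_1(s)=(1+\delta)k,\qquad \ell\,m_2(s)\le\beta_\delta(1+\delta)k=(1-\delta)\beta k .
$$

Write $r_i=\psi(w_\xi(U_i))$ with independent uniform $U_i$. Let $c$ be the $(\ell+1)$-st smallest of the $U_i$, and set

$$
T_j=\sum_{i:\,U_i<c}q_s(U_i/c)^j .
$$

Given $c$, the ratios $U_i/c$ in this sum are distributed as an unordered sample of $\ell$ independent uniforms. Thus $T_j$ is distributed as a sum of $\ell$ independent variables in $[0,1]$, with $\mathbb ET_j=\ell\,m_j(s)$.

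Suppose that $N>\ell$, and form the profile (7) with the barrier and temperature of the sample. Then $f(c)\ge\varepsilon$, so $f\ge\varepsilon$ on $(0,c)$. Apply Lemma 7 with $\nu$ the counting measure of the points $U_i$. It shows that $T_1\ge k$ implies $T_2\ge\beta k$. Hence

$$
\Pr(N>\ell)\le\Pr(T_1<k)+\Pr(T_2\ge\beta k).
$$

For the first term, use $e^{-y}\le1-y+y^2/2$ for $y\ge0$:

$$
\Pr(T_1<k)\le e^{\delta k}\,\mathbb Ee^{-\delta T_1}\le\exp\Big(\delta k-\delta\,\mathbb ET_1+\tfrac12\delta^2\,\mathbb ET_2\Big)\le e^{-\delta^2k/2}.
$$

For the second, use $\mathbb Ee^{\tau T_2}\le\exp((e^\tau-1)\mathbb ET_2)$ with $e^\tau=1/(1-\delta)$:

$$
\Pr(T_2\ge\beta k)\le\exp\big(\beta k\,[\delta+\ln(1-\delta)]\big)\le e^{-\delta^2\beta k/2}.
$$

**Part (b).** Let $(b,t)$ be the parameters of the mask of $r$, and put $Y'=\sigma((X-b)/t)$. The survival functions of $Y'$ and of a uniformly chosen mask entry differ by at most $\delta$. Integrating against $dy$ and $2y\,dy$ on $[0,1]$ gives

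$$
a':=\mathbb EY'\le a+\delta,\qquad \beta':=\mathbb E[Y'^2]/a'\ge\tilde\beta .
$$

By Section B and the monotonicity in Theorem 1,

$$
N/n\le\delta+\Pr(Y'\ge\varepsilon)\le\delta+a'K_\xi(\varepsilon,\beta')\le\delta+(a+\delta)K_\xi(\varepsilon,\tilde\beta). \qquad\square
$$

### F. Proof of the Exact Distribution-Free Floor

Let $\Delta(p)=\sum_ip_i(1-p_i)$. Given the budget, the second-moment constraint reads $\Delta(p)=(1-\beta)k$. For $0\le d\le n-k$ and $\ell=k+d$, define the compact convex set

$$
P_d=\Big\{p\in[0,1]^n:\ \sum_ip_i=k,\ \ p_1,\dots,p_\ell\ge\varepsilon\Big\}.
$$

It is nonempty exactly when $\ell\varepsilon\le k$.

**Minimum of $\Delta$.** We claim that $\min_{P_d}\Delta=\Gamma(d)$ whenever $P_d$ is nonempty. For $d=0$, take a binary mask.

For $d\ge1$, take a minimizer and sort it in nonincreasing order, which keeps it in $P_d$. Moving mass from an entry to one that is at least as large strictly decreases $\Delta$. Since $\ell>k$, we have $p_\ell<1$, and therefore $p_i=0$ for $i>\ell$. For the same reason, at most one of $p_1,\dots,p_\ell$ lies in $(\varepsilon,1)$.

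The numbers $x_i=(1-p_i)/(1-\varepsilon)$, $i\le\ell$, lie in $[0,1]$ and sum to $d/(1-\varepsilon)$. At most one of them is not an integer. Hence

$$
\Delta(p)=\varepsilon\sum_{i\le\ell}(1-p_i)+(1-\varepsilon)^2\sum_{i\le\ell}x_i(1-x_i)=\Gamma(d).
$$

**Lower Bound.** A feasible vector with $k+d$ active entries, $d\ge0$, lies in $P_d$ after a permutation. Thus $\Gamma(d)\le(1-\beta)k$, and $d\le d_\star$.

**Attainment.** Let $\ell=k+d_\star$. We have

$$
\varepsilon d_\star\le\Gamma(d_\star)\le(1-\beta)k\le(1-\varepsilon)k, \tag{12}
$$

so $\ell\varepsilon\le k$.

If $\varepsilon\le a$, let $p^\circ$ be the constant vector with entries $a$. If $\varepsilon>a$, then $\ell<n$. In that case let the first $\ell$ entries of $p^\circ$ equal $\varepsilon$ and the others equal $(k-\ell\varepsilon)/(n-\ell)\in[0,\varepsilon)$.

In both cases $p^\circ\in P_{d_\star}$ and all its entries are at most $\beta$, so $\Delta(p^\circ)\ge(1-\beta)k$. The segment from a minimizer of $\Delta$ on $P_{d_\star}$ to $p^\circ$ therefore contains a point $p$ with $\Delta(p)=(1-\beta)k$. This point has at least $\ell$ active entries, and exactly $\ell$ by the lower bound.

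Finally, suppose that $\Gamma(d_\star)<(1-\beta)k$. Then (12) gives $\ell\varepsilon<k$, so $p^\circ\in(0,1)^n$. The point $p$ is not the minimizing endpoint, so it also lies in $(0,1)^n$. It is the LaPrune mask of the scores $r_i=\sigma^{-1}(p_i)$, with $b=0$ and $t=1$. $\square$
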